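# ADDITIVITY OF DUALITY GAPS IN GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider all problems obtained by minimizing a closed convex function on a Euclidean space, perturbed by a linear term, over a translated polyhedral cone. Call the supremum of their duality gaps, over the cases in which both the problem and its dual are consistent, the "gap capacity" of the function. This capacity is shown to equal the amount by which restriction and projection fail to commute, and to be exactly additive over the blocks of a separable function. As a consequence, Peterson's symmetric dual problems with explicit constraints have no duality gap whenever both are consistent, the cone is polyhedral, and the functions are closed, convex, and completely separable. No constraint qualification is needed on either side. A further consequence is that there is a largest gap-free class of functions closed under conjugation and affine substitution, and that this class is also closed under addition.

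**1. Introduction.** The duality of linear programming is symmetric, and consistent dual problems have no duality gap. These two properties have been extended to nonlinear programming along separate lines.

Freedom from gaps was extended to posynomial programs by Duffin, Peterson, and Zener [7], to quadratic and $\ell_p$ programs by Peterson and Ecker [12], to faithfully convex programs by Rockafellar [14], and to programs with separable constraints by Tseng [18]. In these theories the dual problem is of a different type from the primal. Rockafellar's monotropic programming [15] has both properties, but admits only linear constraints.

Symmetry in the presence of nonlinear constraints was obtained by Peterson [11], whose model was developed further by McLinden [9]. Peterson stressed that problems should be formulated with as much separability as possible. He also pointed out that duality gaps remain possible in his formulation, and that they defeat the natural criterion for stopping an algorithm.

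This paper determines how separability and duality gaps are related, for closed convex functions and polyhedral cones in finite dimensions. The main result, Theorem 4A, says that the worst gap obtainable by coupling several functions is exactly the sum of the worst gaps obtainable from each alone. It also gives a formula for each summand. Hence coupling can neither create a gap nor amplify one beyond that sum.

Section 5 deduces that consistent dual problems in Peterson's full formulation have no gap when their functions are completely separable. Both problems may have nonlinear constraints, both feasible sets may be unbounded, and Slater's condition may fail on both sides. Section 6 shows that, given one feasible pair for such problems, the stopping criterion can be met by solving linear programs. Section 7 identifies the largest class of functions in which symmetry and freedom from gaps coexist.

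The closest earlier results on general blocks are those of Bertsekas [2], extended by Boţ and Csetnek [5] and by Borwein, Burachik, and Yao [3]. They exclude gaps by conditions on sums of $\varepsilon$-subdifferentials. These conditions involve all blocks together, and are verified in [2] for several special types of block. Blockwise estimates of a positive gap are known for nonconvex problems [1,19], but they measure lack of convexity and say nothing about the gaps of convex problems.

Our proof uses the facial reduction of Borwein and Wolkowicz [4]. Reduction on both sides was used by Lourenço, Muramatsu, and Tsuchiya [8], and a commutation property of cones related to ours was studied by Roshchina and Tunçel [16]. The new step is to show that the two reductions are orthogonal within each block.

The prerequisites are standard facts from [13], two conjugate formulas from [11], and, for a sharpness statement, a theorem of Mirkil [10].

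**2. Geometric Programming Families and Their Gap Capacities.** Throughout, a *function* is a closed proper convex function on a finite-dimensional Euclidean space, with value $+\infty$ off its domain. A function $g$ has domain $C$, and its conjugate $h=g^*$ has domain $D$. The indicator $\delta_S$ is zero on $S$ and $+\infty$ elsewhere. The phrase "$b\le0$ on $S$" means that $\langle x,b\rangle\le 0$ for each $x\in S$.

The function with *blocks* $g_1,\dots,g_m$ is
$$(g_1\oplus\dots\oplus g_m)(x^1,\dots,x^m)=\sum_k g_k(x^k).$$
Its conjugate is $h_1\oplus\dots\oplus h_m$. It is *completely separable* if each block is a function of one scalar variable.

A *coupling* is a triple $(X,u,v)$ consisting of a polyhedral convex cone $X$ and two vectors. Let $Y=\{y\mid \langle x,y\rangle\ge0 \text{ for each } x\in X\}$. Each coupling determines two problems.

PROBLEM $\mathcal A$. *Calculate* $\varphi=\inf\{g(x)-\langle x,v\rangle \mid x\in C\cap(X+u)\}$.

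PROBLEM $\mathcal B$. *Calculate* $\psi=\inf\{h(y)-\langle u,y\rangle \mid y\in D\cap(Y+v)\}$.

These are the unconstrained dual problems of [11], with both perturbations applied at once. A *feasible pair* $(x,y)$ consists of a feasible solution to each. When one exists, the *duality gap* is
$$\Delta=\varphi+\psi+\langle u,v\rangle=\inf\big\{[g(x)+h(y)-\langle x,y\rangle]+\langle x-u,y-v\rangle\big\},\tag{1}$$
where the infimum is over all feasible pairs. Both terms in braces are nonnegative, so $\varphi$ and $\psi$ are finite and $\Delta\ge0$. As in [11], we speak of a gap only when both problems are consistent.

For $(x,y)\in C\times D$, let $\gamma(g;x,y)$ be the supremum of $\Delta$ over all couplings for which $(x,y)$ is a feasible pair. The *gap capacity* of $g$ is
$$\gamma(g)=\sup_{(x,y)\in C\times D}\gamma(g;x,y)\in[0,+\infty].$$

Equation (1) has three immediate consequences. First, $\gamma(g;x,y)=\gamma(h;y,x)$.

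Second, replacing $g$ by $g(\cdot+\bar x)-\langle\cdot,\bar y\rangle+\text{constant}$ and $(u,v)$ by $(u-\bar x,v-\bar y)$ translates the feasible pairs by $-(\bar x,\bar y)$ and preserves $\Delta$. Any given pair in $C\times D$ can thus be moved to $(0,0)$. We call $g$ *centered* if $0\in C$ and $0\in D$.

Third, a cartesian product of couplings for the blocks is a coupling whose gap is the sum of their gaps. Hence
$$\gamma(g_1\oplus\dots\oplus g_m;x,y)\ge\sum_k\gamma(g_k;x^k,y^k).\tag{2}$$

Finally, a coupling can itself be treated as a block. The polyhedral function $p(x)=\delta_X(x-u)-\langle x,v\rangle$ satisfies $p^*(-y)=\delta_Y(y-v)-\langle u,y\rangle+\langle u,v\rangle$. Therefore
$$\Delta=\inf_x\,[g(x)+p(x)]+\inf_y\,[h(y)+p^*(-y)].\tag{3}$$

**3. Restriction, Projection, and Their Commutator.** Let $g$ be centered. Its *restriction* to a subspace $M$ and its *projection* along a subspace $N$ are
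$$R_Mg=g+\delta_M,\qquad P_Ng(x)=\sup_{y\in D\cap N^\perp}\,[\langle x,y\rangle-h(y)].$$
Both are centered functions, $P_Ng\le g\le R_Mg$, and
$$(R_Mg)^*=P_{M^\perp}h,\qquad (P_Ng)^*=R_{N^\perp}h.\tag{4}$$
The map $x\mapsto\inf_{n\in N}g(x+n)$ is convex, is bounded below by $-h(0)$, and has conjugate $R_{N^\perp}h$. So $P_Ng$ is its closure. In particular,
$$C+N\subseteq\operatorname{dom}P_Ng\subseteq\operatorname{cl}(C+N).\tag{5}$$

Suppose that $N\subseteq M$. Then $P_NR_Mg$ majorizes $P_Ng$ and, by (5), is infinite off $M$. Hence $R_MP_Ng\le P_NR_Mg$. Both sides are invariant under translation by $N$. Define the *commutator* $c(g;N,M)$ to be the least $c\in[0,+\infty]$ for which
$$P_NR_Mg\le R_MP_Ng+c.$$
Conjugation of this inequality, using (4), gives
$$c(g;N,M)=c(h;M^\perp,N^\perp).\tag{6}$$

A pair $N\subseteq M$ is a *corner* of $g$ if $C\cap M$ is a face of $C$ and $D\cap N^\perp$ is a face of $D$. Let $c(g)$ be the supremum of the commutators at all corners. By (6), $c(g)=c(h)$.

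If $C\subseteq M$, both composite functions equal $P_Ng$, and the commutator vanishes. Dually, it vanishes if $D\subseteq N^\perp$. Thus only *proper* corners, those at which both faces are proper, contribute to $c(g)$.

The first lemma shows that every commutator is approached by actual gaps.

**Lemma 3a.** *If $g$ is centered and $N\subseteq M$ are any subspaces, then $c(g;N,M)\le\gamma(g;0,0)$.*

*Proof.* Let $z\in\operatorname{dom}R_MP_Ng$. By invariance under $N$ we may assume that $z\in M\cap N^\perp$. For $\tau>0$ consider the coupling
$$X=\{n-tz\mid n\in N,\ t\ge0\},\qquad u=z,\qquad v=\tau z.$$
Here $Y=\{y\in N^\perp\mid\langle z,y\rangle\le0\}$. Since $-u\in X$ and $-v\in Y$, the pair $(0,0)$ is feasible.

Because $Y+v\subseteq N^\perp$, we have $\psi\ge-P_Ng(z)$. Because $X+u\subseteq M$, we have
$$\varphi+\langle u,v\rangle\ge\inf_{t\ge0}\big[P_NR_Mg((1-t)z)+\tau t\|z\|^2\big].$$
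The function $P_NR_Mg$ is lower semicontinuous and bounded below. The right side therefore tends to $P_NR_Mg(z)$, finite or not, as $\tau\to\infty$. Consequently
$$\gamma(g;0,0)\ge P_NR_Mg(z)-R_MP_Ng(z).\qquad\text{q.e.d.}$$

The second lemma extracts a sign condition from the mere finiteness of a commutator.

**Lemma 3b.** *Suppose that $g$ is centered, $N\subseteq M$, and $c(g;N,M)<+\infty$. Let $b\in N^\perp$ satisfy $b\le0$ on $C\cap M$. Then*

(i) *$b\le0$ on $M\cap\operatorname{dom}P_Ng$;*

(ii) *$\langle a,b\rangle\le0$ for each $a\in M$ such that $a\le0$ on $D\cap N^\perp$.*

*Proof.* Finiteness of the commutator and (5) give
$$M\cap\operatorname{dom}P_Ng\subseteq\operatorname{dom}P_NR_Mg\subseteq\operatorname{cl}((C\cap M)+N),$$
and $b\le0$ on the last set. This proves (i). For $a$ as in (ii),
$$P_Ng(a)\le\sup_y\,[-h(y)]=g(0)<+\infty,$$
so (i) applies to $a$. q.e.d.

**Lemma 3c.** *If $p$ is centered and polyhedral, then $c(p)=0$.*

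*Proof.* Infimal projections of polyhedral functions are polyhedral [13, Corollary 19.3.1], so no closure is needed in forming $P_Np$ or $P_NR_Mp$. Both composite functions therefore equal $\inf_{n\in N}p(x+n)$ on $M$ and $+\infty$ elsewhere. q.e.d.

**4. The Additivity Theorem.** The following lemma contains the main argument.

**Lemma 4a.** *Let $g=g_1\oplus\dots\oplus g_m$ have centered blocks, and let $L$ be any subspace. Then*
$$\inf_L g+\inf_{L^\perp}h\le\sum_k c(g_k).$$

*Proof.* Denote the two infima by $\varphi$ and $\psi$. We may assume that each $c(g_k)$ is finite.

*Step 1: reduction on each side.* We construct product subspaces $M_i=\prod_kM_i^k$ such that $L\cap C\subseteq M_i$ and each $C_k\cap M_i^k$ is a face of $C_k$. Let $M_0$ be the whole space.

Suppose that $L$ misses the relative interior of $C\cap M_{i-1}$. Both $L$ and $C\cap M_{i-1}$ contain $0$. Proper separation [13, Theorem 11.3] thus provides $b_i\in L^\perp$ that is nonpositive, but not identically zero, on $C\cap M_{i-1}$. Each factor of that product set contains $0$, so
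$$b_i^k\le0\ \text{ on }\ C_k\cap M_{i-1}^k\quad\text{for each }k.\tag{7}$$
Put $M_i^k=M_{i-1}^k\cap\{b_i^k\}^\perp$. By (7), $C_k\cap M_i^k$ is a face of $C_k\cap M_{i-1}^k$, and hence of $C_k$. If $x\in L\cap C$, the numbers $\langle x^k,b_i^k\rangle$ are nonpositive and have sum zero. They therefore all vanish, and $x\in M_i$.

The dimension drops at each step, so the process ends with a subspace $M=M_r$ such that $L$ meets $\operatorname{ri}(C\cap M)$. Fenchel's theorem [13, Theorem 31.4] and (4) now give
$$\varphi=\inf_LR_Mg=-\inf_{L^\perp}P_{M^\perp}h.\tag{8}$$

Apply the same construction, independently, to $h$ and $L^\perp$. It gives vectors $a_1,\dots,a_s\in L$ and subspaces $N_j^k=\operatorname{span}\{a_1^k,\dots,a_j^k\}$, with $N_0^k=\{0\}$. Each $D_k\cap(N_j^k)^\perp$ is a face of $D_k$, and
$$a_j^k\le0\ \text{ on }\ D_k\cap(N_{j-1}^k)^\perp\quad\text{for each }k.\tag{9}$$
With $N=\prod_kN_s^k$, the counterpart of (8) is
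$$\psi=-\inf_LP_Ng.\tag{10}$$

*Step 2: orthogonality within each block.* We claim that
$$\langle a_j^k,b_i^k\rangle=0\quad\text{for all }i,j,k.\tag{11}$$
Use induction on $i+j$. The cases with smaller sum show that
$$N_{j-1}^k\subseteq M_{i-1}^k,\qquad a_j^k\in M_{i-1}^k,\qquad b_i^k\in(N_{j-1}^k)^\perp;$$
for $i=j=1$ these relations are trivial. Thus $(N_{j-1}^k,M_{i-1}^k)$ is a corner of $g_k$, and its commutator is finite. By (7), (9), and Lemma 3b(ii), $\langle a_j^k,b_i^k\rangle\le0$ for each $k$. These numbers have sum $\langle a_j,b_i\rangle$, which is zero because $a_j\in L$ and $b_i\in L^\perp$. This proves (11).

In particular, every pair $(N_j^k,M_i^k)$ is a corner of $g_k$, and $N\subseteq M$.

*Step 3: each reduction survives the other.* Let $x\in L\cap\operatorname{dom}P_Ng$. Since $N$ is a product, $P_N$ acts block by block, and $x^k\in\operatorname{dom}P_{N_s^k}g_k$ for each $k$.

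Suppose that $x\in M_{i-1}$. By (7) and (11), Lemma 3b(i) applies to $b_i^k$ at the corner $(N_s^k,M_{i-1}^k)$, and gives $\langle x^k,b_i^k\rangle\le0$. These numbers again have sum zero, so $x\in M_i$. By induction $x\in M$. Equation (10) thus becomes
$$-\psi=\inf_LR_MP_Ng.\tag{12}$$
In view of (6), the same argument applies to $h$ and turns (8) into
$$-\varphi=\inf_{L^\perp}R_{N^\perp}P_{M^\perp}h=\inf_{L^\perp}(P_NR_Mg)^*.\tag{13}$$

*Step 4: comparison.* By (13) and the conjugate inequality, $\varphi\le\inf_LP_NR_Mg$. Both $R_M$ and $P_N$ act block by block, so
$$P_NR_Mg\le R_MP_Ng+\sum_kc(g_k).$$
Taking infima over $L$ and using (12), we obtain $\varphi\le-\psi+\sum_kc(g_k)$. q.e.d.

**Theorem 4A.** *Every centered function satisfies $\gamma(g;0,0)=c(g)$. Moreover, for arbitrary functions $g_1,\dots,g_m$ and arbitrary $(x^k,y^k)\in C_k\times D_k$,*
$$\gamma(g_1\oplus\dots\oplus g_m;x,y)=\sum_k\gamma(g_k;x^k,y^k).$$
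*Consequently,*
$$\gamma(g_1\oplus\dots\oplus g_m)=\gamma(g_1)+\dots+\gamma(g_m).$$

*Proof.* Move $(x,y)$ to $(0,0)$ and put $g=g_1\oplus\dots\oplus g_m$. If $(0,0)$ is feasible for a coupling, the associated function $p$ in (3) is centered. Apply Lemma 4a to $g_1\oplus\dots\oplus g_m\oplus p$ and to the subspace $L=\{(x,x)\}$, whose orthogonal complement is $\{(y,-y)\}$. By (3) and Lemma 3c, $\Delta\le\sum_kc(g_k)$.

Together with Lemma 3a and (2), this gives
$$\gamma(g;0,0)\le\sum_kc(g_k)\le\sum_k\gamma(g_k;0,0)\le\gamma(g;0,0).$$
Equality holds throughout. The case $m=1$ is the first assertion, and the last assertion follows by taking suprema. q.e.d.

One consequence is an error bound, free of constraint qualifications, for the conjugate of a sum.

**Corollary 4A1.** *Let $g_1,\dots,g_m$ be functions on one space whose domains have a common point. For each $y\in D_1+\dots+D_m$,*
$$0\le\inf\Big\{\sum_kh_k(y^k)\ \Big|\ \sum_ky^k=y\Big\}-\Big(\sum_kg_k\Big)^*(y)\le\sum_k\gamma(g_k).$$

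*Proof.* The middle expression is the gap of $g_1\oplus\dots\oplus g_m$ when $X$ is the diagonal subspace, $u=0$, and the components of $v$ have sum $y$. q.e.d.

Every value in $[0,+\infty]$ is a capacity. For the finite positive values, consider the familiar example $g(s,z)=\exp(-\sqrt{sz})$ on the nonnegative quadrant. Let $N=M$ be the $z$-axis. On that axis $P_NR_Mg=1$ and $R_MP_Ng=0$, so $\gamma(g)\ge1$. Since $g$ lies between a polyhedral indicator and that indicator plus 1, no gap exceeds 1. Hence $\gamma(g)=1$. Replacing $v$ by $tv$ in (1) shows that $\gamma(tg)=t\gamma(g)$ for $t>0$. Cones supply the two remaining values.

**Corollary 4A2.** *For a closed convex cone $K$, the capacity $\gamma(\delta_K)$ is zero if $K$ is polyhedral and infinite otherwise.*

*Proof.* The polyhedral case follows from Lemma 3c. By Mirkil's theorem [10], a closed convex cone all of whose linear projections are closed is polyhedral. In the other case there are therefore a subspace $N$ and a point $z\in\operatorname{cl}(K+N)\setminus(K+N)$.

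Let $M=N+\mathbb Rz$. Then $(K\cap M)+N$ lies in the closed set $N-\mathbb R_+z$, which omits $z$. So $R_MP_N\delta_K(z)=0$ while $P_NR_M\delta_K(z)=+\infty$, and Lemma 3a applies. q.e.d.

It is essential that couplings involve cones, as they do in [11], and not only subspaces. The three-dimensional circular cone has no gap under subspace couplings [17,20], and neither has a half-line. Their product nevertheless has arbitrarily large gaps under subspace couplings, because the half-line can serve as a slack variable for the single inequality used in Lemma 3a.

**5. Programs with Explicit Constraints.** For a function $f$ define
$$f^+(x,\kappa)=\begin{cases}\kappa f(x/\kappa)&\kappa>0,\\ \sup\{\langle x,d\rangle\mid d\in\operatorname{dom}f^*\}&\kappa=0,\\ +\infty&\kappa<0,\end{cases}$$
and let $f^\circ$ be the indicator of $\{(x,\alpha)\mid f(x)+\alpha\le0\}$. The computations in Lemmas 6a and 6b of [11] show that
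$$(f^\circ)^*=(f^*)^+,\qquad(f^+)^*=(f^*)^\circ.\tag{14}$$

Let $I$ and $J$ be disjoint finite sets of positive integers, and let a function $g_k$ be given for each $k\in\{0\}\cup I\cup J$. Let $X$ be a polyhedral cone in the product of their spaces, with dual $Y$. Peterson's symmetric dual problems are as follows. In each, a feasible solution is required to have a finite objective value.

PROBLEM A. *Calculate the infimum $\varphi$ of*
$$G(x,\kappa)=g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j)$$
*subject to $x\in X$ and $g_i(x^i)\le0$, $i\in I$.*

PROBLEM B. *Calculate the infimum $\psi$ of*
$$H(y,\lambda)=h_0(y^0)+\sum_Ih_i^+(y^i,\lambda_i)$$
*subject to $y\in Y$ and $h_j(y^j)\le0$, $j\in J$.*

Suppose that each $g_k$ is decomposed as $g_k=\bigoplus_lg_{kl}$, possibly with only one block.

**Theorem 5A.** *If $X$ is polyhedral and problems A and B are both consistent, then*
$$0\le\varphi+\psi\le\sum_l\gamma(g_{0l})+\sum_{i\in I}\sum_l\gamma(g_{il}^\circ)+\sum_{j\in J}\sum_l\gamma(h_{jl}^\circ).$$

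*Proof.* We apply the reformulation of [11, section 6] to each block separately. Consider the function with blocks
$$g_{0l}(x^{0l}),\qquad g_{il}^\circ(x^{il},\alpha_{il}),\qquad g_{jl}^+(x^{jl},\kappa_{jl}).$$
Minimize it over the polyhedral cone on which $x\in X$, each sum $\sum_l\alpha_{il}$ is zero, and $\kappa_{jl}$ is independent of $l$.

Numbers $\alpha_{il}\le-g_{il}(x^{il})$ with sum zero exist exactly when $g_i(x^i)\le0$. Also $\sum_lg_{jl}^+(x^{jl},\kappa_j)=g_j^+(x^j,\kappa_j)$. This problem is therefore consistent and has infimum $\varphi$.

By (14), the conjugate function has blocks
$$h_{0l}(y^{0l}),\qquad h_{il}^+(y^{il},\lambda_{il}),\qquad h_{jl}^\circ(y^{jl},\beta_{jl}).$$
On the dual cone $y\in Y$, $\lambda_{il}$ is independent of $l$, and each sum $\sum_l\beta_{jl}$ is zero. By the same reasoning, the dual problem is consistent and has infimum $\psi$. Now apply Theorem 4A, noting that $\gamma(g_{jl}^+)=\gamma(h_{jl}^\circ)$. q.e.d.

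The commutator formula makes the terms of this bound easy to evaluate.

**Lemma 5a.** *A function has capacity zero in each of the following cases:*

(i) *it is a function of one scalar variable;*

(ii) *it or its conjugate has a relatively open domain;*

(iii) *it is the indicator of a closed convex set $Q$ in the plane;*

(iv) *it is the indicator of a closed convex set $Q$ such that each half-line in the relative boundary of $Q$ extends to a line in $Q$.*

*Proof.* By Theorem 4A, it suffices to center the function at an arbitrary pair and examine its proper corners. At such a corner $N\ne\{0\}$ and $M$ is not the whole space, which is impossible in case (i). There is no proper corner in case (ii) either, since a relatively open convex set has no nonempty proper face.

In the remaining cases, after a translation of $Q$, the centered function is $g=\delta_Q-\langle\cdot,v\rangle$ with $0\in Q$. Its conjugate is $h=\sigma(\cdot+v)$, where $\sigma$ is the support function of $Q$ and $\sigma(v)<+\infty$.

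Let $(N,M)$ be a proper corner. Then $N^\perp$ misses $\operatorname{ri}D$, so some $a\in N$ is nonpositive but not identically zero on $D$. For $t\ge0$,
$$g(ta)=\sup_{y\in D}\,[t\langle a,y\rangle-h(y)]\le g(0)=0.\tag{15}$$
Hence the half-line $\mathbb R_+a$ lies in the proper face $Q\cap M$, and so in the relative boundary of $Q$.

In case (iv) it follows that $\mathbb Ra\subseteq Q$. Then $a$ is orthogonal to $\operatorname{dom}\sigma$, and hence to $D=\operatorname{dom}\sigma-v$. This contradicts the choice of $a$.

In case (iii) we must have $N=M=\mathbb Ra$. Inequality (15) gives $\langle a,v\rangle\ge0$, while $\sigma(v)<+\infty$ gives $\langle a,v\rangle\le0$. Thus $-v\in N^\perp$, and
$$R_MP_Ng(0)\ge-h(-v)=0=g(0)\ge P_NR_Mg(0).$$
Both composite functions are constant on $M$, so the commutator vanishes. q.e.d.

A finite convex function is *faithfully convex* [14] if it is affine on a line whenever it is affine on a nondegenerate segment of that line. Every convex function that is real-analytic on the whole space has this property. If $f$ is finite and faithfully convex, then $f^\circ$ falls under case (iv). If $f$ is any function of one variable, then $f^\circ$ falls under case (iii). Theorem 5A therefore yields the following result.

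**Theorem 5B.** *Suppose that $X$ is polyhedral and that all the functions $g_k$ are completely separable. If problems A and B are both consistent, then*
$$\varphi+\psi=0.$$
*The conclusion persists if, besides blocks of one variable, we allow blocks $g_{0l}$ as in Lemma 5a(ii), and blocks $g_{il}$ $(i\in I)$ and $h_{jl}$ $(j\in J)$ that are finite and faithfully convex.*

For example, an objective made up of relative entropies, quadratic-over-linear terms, and $\ell_p$ norms can be combined with any mixture of linear, convex quadratic, $\ell_p$-ball, and exponential-sum constraints.

The one-sided theories mentioned in section 1 correspond to $J=\emptyset$. The next corollary is essentially their zero-gap assertion [7,12,14,15,18], and is included to show how it follows.

**Corollary 5B1.** *Suppose that $X$ is polyhedral, $J$ is empty, and each block is either a function of one variable or finite and faithfully convex. If $\varphi$ is finite, then B is consistent and $\varphi+\psi=0$.*

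*Proof.* Replace the objective by the function $t$ with domain $t\ge\varphi-1$. Add the constraint $g_0(x^0)-t'\le0$ and the cone condition $t=t'$. The infimum is still $\varphi$. The new dual problem is to minimize
$$(\lambda_0-1)(\varphi-1)+h_0^+(y^0,\lambda_0)+\sum_Ih_i^+(y^i,\lambda_i)$$
subject to $y\in Y$ and $0\le\lambda_0\le1$. It has the zero vector as a feasible solution, so Theorem 5B shows that its infimum is $-\varphi$.

Let $x$ be feasible for A. By (14), $h_k^+(y^k,\lambda_k)\ge\langle x^k,y^k\rangle-\lambda_kg_k(x^k)$ for $k\in\{0\}\cup I$. When $\lambda_0=0$, summing these inequalities shows that the new dual objective is at least $1-\varphi$. Some feasible solution therefore has $\lambda_0>0$. Dividing it by $\lambda_0$ gives a feasible solution to B, and Theorem 5B applies. q.e.d.

Theorem 5B is sharp in two respects.

First, consistency of B does not follow from finiteness of $\varphi$ when $J$ is nonempty. Let $g_0=0$, let $I$ be empty, and take a single function $g_j(x_1,x_2)=-\sqrt{x_1}+\delta_{\{1\}}(x_2)$ with the cone condition $x_2=0$. This forces $\kappa_j=0$, and $\varphi=0$. Problem B requires $y_1=0$, where $h_j$ is infinite.

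Second, the functions $f^+$, which Peterson's formulation places only in the objectives, cannot also be admitted in the constraints. Unless $f$ is polyhedral, the inequality $f^+(x,\kappa)\le t$ defines a nonpolyhedral cone. Its indicator has infinite capacity by Corollary 4A2.

**6. The Stopping Criterion.** The criterion discussed in [11] stops a computation when feasible solutions satisfy $G+H\le2\varepsilon$. Theorem 5B shows that such solutions exist in the completely separable case. We now show that the classical method of grid linearization [6] finds them.

Let $f$ be a function of one variable and $Z$ a nonempty finite subset of its domain. Define $f_Z$ by taking its epigraph to be the convex hull of the points $(z,f(z))$, $z\in Z$, plus the recession cone of the epigraph of $f$. Closed convex cones in the plane are polyhedral, so $f_Z$ and $f_Z^+$ are polyhedral. Moreover $f_Z\ge f$, with equality on $Z$. Since the recession functions agree, $f_Z^+(\cdot,0)=f^+(\cdot,0)$ [13, Theorem 13.3].

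Call an increasing sequence of grids $Z_n$ *admissible* if its union is dense in $\operatorname{dom}f$ and contains any endpoints that belong to $\operatorname{dom}f$. Comparison with chords gives two facts:

(a) $f_{Z_n}\to f$ on $\operatorname{dom}f$, and hence $f_{Z_n}^+\to f^+$ on $\operatorname{dom}f^+$;

(b) $f_{Z_n}(t)=f(t)$ for large $n$ if $t$ is a grid point or $f$ is affine near $t$.

Let $A_n$ be problem A with each $g_{kl}$ replaced by its $n$th grid function. Obtain $B_n$ from the functions $h_{kl}$ in the same way. Each of these problems is equivalent to a linear program.

**Theorem 6A.** *Suppose that $X$ is polyhedral, all the functions $g_k$ are completely separable, and $(\bar x,\bar\kappa)$ and $(\bar y,\bar\lambda)$ are feasible for A and B. Choose any admissible grids such that those for $g_{il}$ contain $\bar x^{il}$ $(i\in I)$ and those for $h_{jl}$ contain $\bar y^{jl}$ $(j\in J)$. Then $A_n$ and $B_n$ have optimal solutions for all large $n$. These solutions are feasible for A and B, and their values of $G+H$ tend to zero.*

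*Proof.* The grid functions are majorants. So each feasible solution to $A_n$ is feasible for A, and $G$ does not exceed its objective value in $A_n$. A consistent $A_n$ is thus bounded below by $\varphi$, and has an optimal solution.

Let $(x',\kappa')$ be feasible for A, let $0<\theta<1$, and put
$$(x,\kappa)=(1-\theta)(x',\kappa')+\theta(\bar x,\bar\kappa).$$
If $g_i(x^i)<0$, then by (a) the $i$th constraint of $A_n$ holds at $x$ for large $n$.

If $g_i(x^i)=0$, convexity forces $g_i$ to vanish on the segment from $x'^i$ to $\bar x^i$. Each of its blocks is then affine along that segment. Thus each coordinate $x^{il}$ either equals the grid point $\bar x^{il}$ or is interior to an interval on which $g_{il}$ is affine. By (b), the constraint again holds for large $n$.

It now follows from (a) that $A_n$ is eventually consistent and that
$$\limsup_n\,\inf A_n\le G(x,\kappa)\le(1-\theta)G(x',\kappa')+\theta G(\bar x,\bar\kappa).$$
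Letting $\theta\to0$ and varying $(x',\kappa')$ gives $\inf A_n\to\varphi$. Dually $\inf B_n\to\psi$, and $\varphi+\psi=0$ by Theorem 5B. q.e.d.

**7. The Largest Symmetric Gap-Free Class.** In a decomposition procedure, the closed infimum function of one problem becomes a block of another. Capacity zero need not survive this step. For instance, $f(x_1,x_2,t)=(x_1^2+x_2^2+e^{-2t})^{1/2}$ is analytic and convex, so $\gamma(f^\circ)=0$. Minimizing $f^\circ$ over $t$ and taking the closure gives the indicator of a circular cone, whose capacity is infinite. We therefore introduce a hereditary version of the capacity.

If $F$ is a nonempty face of $C$, call $g+\delta_F$ a *facial restriction* of $g$. It is closed, because $F=C\cap\operatorname{aff}F$. A *minor* of $g$ is a function obtained from $g$ in finitely many steps, each of which replaces a function $f$ either by a facial restriction of $f$ or by the conjugate of a facial restriction of $f^*$. Let
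$$\bar\gamma(g)=\sup\{\gamma(f)\mid f\text{ is a minor of }g\}.$$
Then $\gamma(g)\le\bar\gamma(g)=\bar\gamma(h)$. Also, $\bar\gamma$ is unchanged by translation and by the addition of affine functions.

**Theorem 7A.** (i) *$\bar\gamma(g_1\oplus g_2)=\bar\gamma(g_1)+\bar\gamma(g_2)$.*

(ii) *If $T$ is an affine map whose range meets $C$, then $\bar\gamma(g\circ T)\le\bar\gamma(g)$.*

(iii) *If $g_1$ and $g_2$ have intersecting domains, then $\bar\gamma(g_1+g_2)\le\bar\gamma(g_1)+\bar\gamma(g_2)$.*

*Proof.* The faces of a cartesian product are the products of faces. The minors of $g_1\oplus g_2$ are therefore exactly the functions $f_1\oplus f_2$ with $f_k$ a minor of $g_k$. So (i) follows from Theorem 4A. Assertion (iii) follows from (i) and (ii).

For (ii) we may assume that $T$ is linear. Call $T$ *regular* for a function if its range meets the relative interior of that function's domain. Let $F$ be the smallest face of $C$ containing $C\cap\operatorname{range}T$. Then $T$ is regular for the minor $g+\delta_F$ [13, Theorems 18.1 and 18.2], and $(g+\delta_F)\circ T=g\circ T$. We may thus assume that $T$ is regular for $g$. In that case [13, Theorem 16.3] gives, with no closure operation,
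$$(g\circ T)^*(w)=\inf\{h(y)\mid T^{\mathsf T}y=w\}.\tag{16}$$

We first show that $\gamma(g\circ T)\le\gamma(g)$. Let $p$ represent, as in (3), a coupling for $g\circ T$ that has a feasible pair. By (16), its gap equals the gap of $g\oplus p$ over the subspace $\{(Tz,z)\}$, whose orthogonal complement is $\{(y,-T^{\mathsf T}y)\}$. By Theorem 4A and Lemma 3c, that gap is at most $\gamma(g)$.

It remains to show that each minor of $g\circ T$ has the form $f\circ T$, where $f$ is a minor of $g$ for which $T$ is regular. By induction it suffices to treat one step of each kind.

Let $F'$ be a nonempty face of $T^{-1}C$. Choose $z\in\operatorname{ri}F'$, and let $F$ be the face of $C$ with $Tz\in\operatorname{ri}F$. Then $T^{-1}F$ is a face of $T^{-1}C$ with $z$ in its relative interior [13, Theorem 6.7], so it equals $F'$. Hence $f=g+\delta_F$ has the required properties.

Next let $W'$ be a nonempty face of $T^{\mathsf T}D$, which is the domain of $(g\circ T)^*$. Then $W=\{y\in D\mid T^{\mathsf T}y\in W'\}$ is a nonempty face of $D$. Put $f=(h+\delta_W)^*$. By (16),
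$$\big((g\circ T)^*+\delta_{W'}\big)^*(z)=\sup_{y\in W}\,[\langle Tz,y\rangle-h(y)]=f(Tz).$$
Centering $g$ at a point of $C\times W$ turns $f$ into a projection along the subspace $N=(W-W)^\perp$. By (5), therefore,
$$\operatorname{ri}\operatorname{dom}f=\operatorname{ri}C+N\supseteq\operatorname{ri}C.$$
So $T$ is regular for $f$. q.e.d.

Call a class of functions *symmetric* if it is closed under conjugation and under those affine substitutions that give proper functions. Call it *gap-free* if all its members have capacity zero.

**Corollary 7A1.** *The class $\mathcal S=\{g\mid\bar\gamma(g)=0\}$ is symmetric and gap-free, and it contains every symmetric gap-free class. It is closed under the addition of functions with intersecting domains. It contains all polyhedral functions, all functions of one variable, all finite convex functions, and all indicators of closed convex planar sets.*

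*Proof.* The closure properties follow from Theorem 7A, and $\mathcal S$ is gap-free because $\gamma\le\bar\gamma$.

If $T$ is the inclusion map of a subspace $M$ that meets $C$, then $g+\delta_M=((g\circ T)^*\circ T^{\mathsf T})^*$. Together with translation, this shows that a symmetric class contains all minors of its members. If it is also gap-free, it lies in $\mathcal S$.

Minors of polyhedral functions are polyhedral, and minors of functions of one variable are functions of one variable. Minors of a finite function are finite, because its domain has no nonempty proper face and a step of the second kind can only decrease it. Lemmas 3c and 5a settle these three cases.

A planar indicator has capacity zero by Lemma 5a. Any nontrivial first step produces a function such that it or its conjugate has domain within a line. Up to conjugation and a linear term, such a function is a function of one variable composed with a linear map. It therefore lies in $\mathcal S$. q.e.d.

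In particular, let $g\in\mathcal S$, let $X$ be polyhedral, and suppose that $D$ meets $Y$. The closure of the infimum function $u\mapsto\inf_{x\in X}g(x+u)$ is $(h+\delta_Y)^*$, which again lies in $\mathcal S$. In the completely separable case, all the blocks used in the proof of Theorem 5A lie in $\mathcal S$ as well. Closed infimum functions of such programs can therefore be used as blocks of further problems $\mathcal A$, to any depth, and consistent dual problems built in this way never have a gap.

These results concern optimal values. They do not assert that either infimum is attained, which can fail even for $e^x$, and Theorem 6A gives no rate of convergence. Finite dimensionality is used both in the separation argument of Lemma 4a and in the termination of its two reductions.

**References**

1. J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.* 1 (1976), 225–245.
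2. D. P. Bertsekas, Extended monotropic programming and duality, *J. Optim. Theory Appl.* 139 (2008), 209–225.
3. J. M. Borwein, R. S. Burachik, and L. Yao, Conditions for zero duality gap in convex programming, arXiv:1211.4953.
4. J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.
5. R. I. Boţ and E. R. Csetnek, On a zero duality gap result in extended monotropic programming, arXiv:1002.3272.
6. A. Charnes and C. E. Lemke, Minimization of non-linear separable convex functionals, *Naval Res. Logist. Quart.* 1 (1954), 301–312.
7. R. J. Duffin, E. L. Peterson, and C. Zener, *Geometric Programming: Theory and Application*, Wiley, 1967.
8. B. F. Lourenço, M. Muramatsu, and T. Tsuchiya, Solving SDP completely with an interior point oracle, arXiv:1507.08065.
9. L. McLinden, Symmetrized separable convex programming, *Trans. Amer. Math. Soc.* 247 (1979), 1–44.
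10. H. Mirkil, New characterizations of polyhedral cones, *Canad. J. Math.* 9 (1957), 1–4.
11. E. L. Peterson, Generalization and symmetrization of duality in geometric programming, manuscript.
12. E. L. Peterson and J. G. Ecker, Geometric programming: duality in quadratic programming and $\ell_p$-approximation III (degenerate programs), *J. Math. Anal. Appl.* 29 (1970), 365–383.
13. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
14. R. T. Rockafellar, Ordinary convex programs without a duality gap, *J. Optim. Theory Appl.* 7 (1971), 143–148.
15. R. T. Rockafellar, Monotropic programming: descent algorithms and duality, in *Nonlinear Programming 4*, Academic Press, 1981, 327–366.
16. V. Roshchina and L. Tunçel, Facially dual complete (nice) cones and lexicographic tangents, *SIAM J. Optim.* 29 (2019), 2363–2387.
17. A. Shapiro and A. Nemirovski, Duality of linear conic problems, preprint, 2003.
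18. P. Tseng, Some convex programs without a duality gap, *Math. Program.* 116 (2009), 553–578.
19. M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, arXiv:1410.4158.
20. C. Zălinescu, On duality gap in linear conic problems, *Optim. Lett.* 6 (2012), 393–402.
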